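# Pointwise model selection among arbitrary local bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a regression function at a prescribed point by selecting among local linear models, such as splines, wavelets or piecewise polynomials. The design is arbitrary, each model may use its own coordinates, and the models need be neither nested nor commuting. We prove an oracle inequality that holds for all signals at every design point outside a small set, which can be computed before the responses are observed. When the number of models and their local dimension are bounded by powers of $\ln n$, the loss with respect to the oracle is $\exp\{(\ln n)^{1/2+o(1)}\}$. We show that two models can already force a loss of this form at every point. As an application, we obtain pointwise adaptation to an unknown system of coordinates, with the minimax exponent and no condition on the design.

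## 1. Introduction

Let $\mathcal X$ be a set of $n$ points, and suppose that one observes

$$Y(y)=s(y)+\sigma\varepsilon(y),\qquad y\in\mathcal X, \tag{1.1}$$

where the $\varepsilon(y)$ are independent standard normal variables and $\sigma>0$ is known. Several linear models $S_1,\dots,S_L\subset\mathbb R^{\mathcal X}$ are available for the unknown function $s$. We ask whether the linear functional $T(s)=s(x)$ can be estimated almost as well as if the best model were known.

For the global quadratic loss, Birgé and Massart [3] give a positive answer that requires no relation between the models. Pointwise results have relied on such relations. Lepski's method [15] compares estimators along an ordered family, and Gaïffas [7] applies it to irregular designs on the line. Goldenshluger and Lepski [9] remove the order for kernel estimators by comparing two kernels through their convolution. Their extension to general linear estimators [10] requires commuting weights. Recent results on sparse vectors, such as those of Xie and Huang [18], concern a single basis.

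Laurent, Ludeña and Prieur [14] prove an oracle inequality for an ordered family of models, in which each model is charged with the largest bias of all later ones. They also propose to mix wavelet, Fourier and spline bases by minimizing their criterion over the bases, but give no risk bound for this extension. This proposal is our starting point. We shall see that no rule can inherit, in general, the better of two of their single-basis bounds.

The difficulty can be expressed through the between-class modulus of continuity of Cai and Low [4], who show that adaptation over two convex classes may cost a power of the noise level. Juditsky and Nemirovski [12] construct nearly optimal estimators over any finite union of convex sets. These works do not bound the modulus for general models. The available general bound multiplies the approximation error by the square root of the dimension, and this is essentially unavoidable for arbitrary subspaces (see Lattimore, Szepesvári and Weisz [13]). Such a factor destroys nonparametric rates.

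We show that locality alone prevents a polynomial loss. Suppose that each model has small dimension on each cell of some partition of its own. Then, at all but a small proportion of the points, one estimator imitates the best model uniformly in $s$, up to a factor $\exp\{(\ln n)^{1/2+o(1)}\}$. This factor is smaller than every power of $n$ and larger than every power of $\ln n$, and it is necessary. To our knowledge, this is the first pointwise oracle inequality with a subpolynomial loss that assumes nothing on the design or on the relative position of the models.

Section 2 describes the procedure and states the oracle inequality. Section 3 gives an application and the lower bounds. The proofs are in Section 4.

## 2. Main results

### 2.1. The framework

Scalar products and norms on $\mathbb R^{\mathcal X}$ refer to the counting measure. We write $\delta_x$ for the indicator of $x$, and $d_\infty(s,S)=\min_{g\in S}\|s-g\|_\infty$. We assume that $n\ge36$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

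A linear subspace $S\subset\mathbb R^{\mathcal X}$, given with a partition of $\mathcal X$ into nonempty cells, is called **$r$-local** if its restriction to each cell has dimension at most $r$, where $r\ge1$ is an integer. In the following examples, $\Phi:\mathcal X\to[0,1]^d$ is any map.

**Histograms.** The functions that are constant on the cells of a partition form a $1$-local model.

**Piecewise polynomials, splines and wavelets.** Let $g$ range over the piecewise polynomials or splines of fixed degree on a grid, or over one level of a compactly supported multiresolution analysis. The functions $g\circ\Phi$ form an $r$-local model, with $r$ independent of the resolution.

**Trigonometric polynomials.** Let $g$ have degree at most $k$ in each variable. By Bernstein's inequality, on each cube of side $1/k$ it is within $n^{-2}\sup|g|$ of its Taylor polynomial of degree $C(d)\ln n$. Up to this error, the functions $g\circ\Phi$ belong to an $r$-local model with $r\le C(d)(\ln n)^d$.

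Consider $r$-local models $S_1,\dots,S_L$, and let $N_m(x)$ be the cardinality of the cell of model $m$ that contains $x$. Our benchmark is

$$\mathcal R(s,x)=\min_{1\le m\le L}\Big\{d_\infty(s,S_m)+\frac{\sigma}{\sqrt{N_m(x)}}\Big\}. \tag{2.1}$$

### 2.2. The estimation procedure

Two models are compared through a linear estimator that is accurate as soon as either of them approximates $s$.

**Definition 1.** *Let $a,b\ge1$. A point $x$ is $(a,b)$-regular if, for all $m,j\le L$, there is a vector $u=u_{m,j}=u_{j,m}$ such that*

$$\|u\|_1\le a,\qquad \|u\|_2^2\le\frac{b}{N_m(x)\wedge N_j(x)},\qquad |g(x)-\langle u,g\rangle|\le\frac{\|g\|_2}{n^2}\quad\forall g\in S_m\cup S_j. \tag{2.2}$$

*At such a point, and for $p\ge1$, set*

$$\hat T_{m,j}=\langle u_{m,j},Y\rangle,\qquad \sigma_m=\sigma\sqrt{b/N_m(x)},\qquad z=\sqrt{(p+4)\ln n}.$$

*Let $\hat m$ be the smallest minimizer of*

$$\widehat{\rm Crit}(m)=\max_{j\le L}\Big[|\hat T_{m,m}-\hat T_{m,j}|-2z(\sigma_m\vee\sigma_j)\Big]+3z\sigma_m .$$

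*The estimator of $s(x)$ is $\hat T=\hat T_{\hat m,\hat m}$.*

**Theorem 1.** *Let $S_1,\dots,S_L$ be any $r$-local models, with $L\le n$. Let $0<\eta<1$, $p\ge1$ and*

$$\Lambda=\sqrt{\ln n\cdot\ln\ln n\cdot\ln(r\ln n)} .$$

*There are $a$ and $b$, depending only on $n,r,L,\eta$, such that at least $(1-\eta)n$ points are $(a,b)$-regular. At each regular point $x$, for every $s\in\mathbb R^{\mathcal X}$,*

$$\big(\mathbb E|\hat T-s(x)|^p\big)^{1/p}\le C(p)\,\frac{L}{\sqrt\eta}\,e^{C\Lambda}\,\mathcal R(s,x)+\frac{\|s\|_\infty}{n}. \tag{2.3}$$

*If all the models are histograms, the statement holds with $\ln n$ in place of $e^{C\Lambda}$.*

**Comments:**

- If $r$, $L$ and $1/\eta$ are bounded by powers of $\ln n$, the factor in (2.3) is $\exp\{O(\sqrt{\ln n}\,\ln\ln n)\}$.
- Regularity depends on neither $s$ nor $Y$. For a given $x$, it is decided by the convex feasibility problems (2.2), which also produce the weights. Global model selection and Markov's inequality would only give a good set of points that depends on $s$, and hence no guarantee at any prescribed point.
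- The theorem can be applied separately on the blocks of any partition of the design. The approximation error is then measured only on the block containing $x$.
- The criterion follows [14] and [9], and linear estimators attached to pairs of classes appear in [4] and [12]. The new result is that the weights (2.2) exist.

## 3. Minimax results

### 3.1. Adaptation to unknown coordinates

Let $\mathcal H_\alpha(R)$ be the set of functions on a unit cube whose derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded by $R$, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $R$.

**Corollary 1.** *Fix $d$, $\bar\alpha$ and $p$, and let $n$ be large enough. Consider at most $e^{\sqrt{\ln n}}$ arbitrary maps $\Phi_l:\mathcal X\to[0,1]^{d_l}$, with $1\le d_l\le d$. At each point $x$ of a set containing at least $(1-2e^{-\sqrt{\ln n}})n$ points, there is one estimator $\hat T$ such that*

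$$\sup_{s=g\circ\Phi_l,\ g\in\mathcal H_\alpha(R)}\big(\mathbb E|\hat T-s(x)|^p\big)^{1/p}\le e^{C\sqrt{\ln n}\,\ln\ln n}\,R^{\frac{d_l}{2\alpha+d_l}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{\alpha}{2\alpha+d_l}}+\frac Rn$$

*for all $l$, all $0<\alpha\le\bar\alpha$ and all $\sigma n^{-1/2}\le R\le\sigma n^{\alpha/d_l}$. Here $C=C(d,\bar\alpha,p)$.*

The exponent of $n$ is the classical minimax exponent for known $l$, known $\alpha$ and a regular grid. The maps $\Phi_l$ may be nonlinear indices, warpings or unrelated representations of the same individuals.

### 3.2. Lower bounds

**Theorem 2.** *In each of the following cases, for $n$ large enough, there are two $r$-local models such that, for every $x\in\mathcal X$ and every estimator $\tilde T$,*

$$\sup_{s}\frac{\mathbb E|\tilde T-s(x)|}{\mathcal R(s,x)+\|s\|_\infty/n}\ge\psi .$$

1. *The models are histograms, and $\psi=c\ln n/\ln\ln n$.*
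2. *The integer $r\ge2$ is fixed, and $\psi=c(\ln n)^{(r-1)/6}$.*
3. *One has $\ln n\le r\le n^{1/200}$, and $\psi=\exp(c\sqrt{\ln n\,\ln r})$.*

*Yet, at every point, the projection estimator on either model $S_m$ has root mean squared error at most $C\sqrt r\,\{d_\infty(s,S_m)+\sigma N_m(x)^{-1/2}\}$. In case 2 the constants depend on $r$.*

**Comments:**

- In case 3, the logarithms of the upper and lower bounds agree within a factor $C\sqrt{\ln\ln n}$, for fixed $\eta$ and $p$. For $r=\lceil\ln n\rceil$, the optimal loss is therefore $\exp\{(\ln n)^{1/2+o(1)}\}$. By the last assertion, this loss comes from not knowing the model.
- For two histograms, the optimal loss is $\ln n$ within a factor $\ln\ln n$. It already exceeds Lepski's factor $\sqrt{\ln n}$.
- For fixed $r\ge2$, we do not know whether a power of $\ln n$ suffices. Case 2 shows that this power would have to grow with $r$. In particular, we do not claim that the subpolynomial factor of Corollary 1 is optimal.

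The next result explains the form of Theorem 1.

**Proposition 1.**

1. *Let $\mathcal X$ be a square grid. For every $x$ and every $\tilde T$, there is a signal $s$, constant on the row or on the column of $x$, such that $\|s\|_\infty\le\sigma$ and $\mathbb E|\tilde T-s(x)|\ge\sigma/4$.*
2. *Let $n$ be a square. There are two subspaces whose orthogonal projections have $\ell_\infty$ operator norm at most $4$ and diagonal entries at most $4/\sqrt n$, with the following property. For every $x$ and every $\tilde T$, some $s$ with $\|s\|_\infty\le5\sigma$ satisfies*
$$\min_m d_\infty(s,S_m)\le\sigma n^{-1/4}\sqrt{6\ln n}\qquad\text{and}\qquad\mathbb E|\tilde T-s(x)|\ge\sigma/4 .$$
3. *Let $\eta\le1/4$ and $2\le L\le\eta n$. There are $L$ histogram models for which the supremum in Theorem 2 is at least $c\sqrt{L/\eta}$, for every estimator, at more than $\eta n$ points.*

For part 1, take a dyadic grid and the two Haar systems formed along its rows and along its columns. With weights of order $\ln n$, the bound of [14, Theorem 1] for the better system is $O(\sigma n^{-1/4}\sqrt{\ln n}+1/n)$. No rule attains it. When bases are mixed, the bias must therefore be measured beyond the cell of $x$.

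Part 2 shows that locality cannot be replaced by bounded Lebesgue constants. Part 3 shows that exceptional points and a power of $L/\eta$ are unavoidable. The best power of $L$ is left open.

## 4. Proofs

### 4.1. Proof of Theorem 1

Fix two of the models, possibly equal. Form the bipartite multigraph whose vertex set $V$ is the disjoint union of their two sets of cells, and in which each $y\in\mathcal X$ is an edge joining the two cells that contain it. Thus $|V|\le2n$.

On each cell $i$, choose an orthonormal basis of the restricted model. Let $\phi_{y,i}\in\mathbb R^r$ be the vector of its values at $y\in i$, completed by zeros. Then

$$\sum_{y\in i}\phi_{y,i}\phi_{y,i}^{\top}\preceq I. \tag{4.1}$$

Let $\phi_y\in(\mathbb R^r)^V$ have the blocks $\phi_{y,i}$ at the two endpoints of $y$, and zero blocks elsewhere. Every $g$ in either model can be written $g(y)=\langle\phi_y,f\rangle$ with $\|f\|_2=\|g\|_2$.

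We use three lemmas. The first concerns graphs only, and the second is the central step.

**Lemma 1.** *Let $0<\gamma\le1$. Consider a loopless multigraph with $v\le2n$ vertices and $\Delta v>0$ edges, in which every vertex set $S$ spans at most $\Delta|S|(|S|/v)^\gamma$ edges. Let $n_{ij}$ be the number of edges between $i$ and $j$, and set*

$$\pi_i=\deg(i)+\Delta,\qquad Q_{ij}=n_{ij}/\sqrt{\pi_i\pi_j}.$$

*Then $\|Q\|_{\rm op}\le1$, and $\|Q^t\|_{\rm HS}\le e^{7/\gamma}$ for every integer $t\ge4\gamma^{-1}\ln\ln n$.*

**Lemma 2.** *Let $\kappa=e^{C_0\Lambda}$, where $C_0$ is a large absolute constant. Let $E\subset\mathcal X$, and suppose that for every $x\in E$ there is $f^x$ with*

$$\|f^x\|_2\le n^2,\qquad\langle\phi_x,f^x\rangle=1,\qquad|\langle\phi_y,f^x\rangle|\le1/\kappa\quad\forall y\in E\setminus\{x\}. \tag{4.2}$$

*Then $|E|\le\kappa|V(E)|$, where $V(E)$ is the set of endpoints of the edges in $E$.*

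**Lemma 3.** *At least $(1-\eta)n$ points are $(a,b)$-regular for $a=\kappa$ and $b=32\kappa^3L^2/\eta$. For histograms, one can take $a=C\ln n$ and $b=CL^2\ln n/\eta$.*

Several devices in the proofs are borrowed. Passing to a subgraph of maximal normalized density is classical in extremal graph theory; see Tomon [17]. Lemma 1 is a variant of the link between small-set expansion and spectral decay of Arora, Barak and Steurer [2]. The deletion of outliers follows Dunagan and Vempala [5], and the sampling identity is that of Gärtner and Welzl [8]. For histograms we use the girth argument behind graph spanners [1]. In that case, Schild, Rao and Srivastava [16] have bounded the absolute entries of the relevant projection by other means.

#### 4.1.1. Proof of Lemma 1

Let $\mu_i=\pi_i/(3\Delta v)$. This is a probability measure with $\mu_i\ge1/(3v)$, and all norms in this proof refer to it. The matrix $P_{ij}=n_{ij}/\pi_i$ is self-adjoint on $\mathbb L_2(\mu)$, has nonnegative entries and has row sums at most one. It is thus a contraction of $\mathbb L_1$, $\mathbb L_2$ and $\mathbb L_\infty$. It is unitarily equivalent to $Q$, which proves the first assertion.

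Fix a nonempty vertex set $S$ and put $\Delta'=\Delta(|S|/v)^\gamma$. Every subgraph induced on a nonempty subset of $S$ has a vertex of degree at most $2\Delta'$. By removing such vertices one at a time, we orient the edges within $S$ so that all out-degrees are at most $2\Delta'$. For $h$ supported on $S$,

$$\Big|\sum_{i,j}n_{ij}h_ih_j\Big|\le2\Big(2\Delta'\sum_ih_i^2\Big)^{1/2}\Big(\sum_j\deg(j)h_j^2\Big)^{1/2}\le3\Big(\frac{|S|}{v}\Big)^{\gamma/2}\sum_i\pi_ih_i^2 .$$

Hence $\|1_SP1_S\|_{\rm op}\le3(|S|/v)^{\gamma/2}$.

Now let $g\ge0$ with $\|g\|_1\le1$. Put $w=1\vee\|g\|_2$, $h=Pg$ and $S=\{g\vee h>6w\}$. Markov's inequality gives $|S|/v\le3\mu(S)\le1/w$. Therefore

$$\begin{aligned}\|h\|_2^2&=\langle h1_S,P(g1_S)\rangle+\langle h1_S,P(g1_{S^c})\rangle+\langle h1_{S^c},Pg\rangle\\&\le3w^{2-\gamma/2}+12w\le16\,w^{2-\gamma/2}.\end{aligned}$$

Thus $1\vee\|Pg\|_2\le4w^{1-\gamma/4}$.

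We iterate this inequality from $g_i=1_{\{i\}}/\mu_i$, for which $\|g_i\|_2\le\sqrt{3v}\le n$. This yields

$$\ln(1\vee\|P^tg_i\|_2)\le e^{-\gamma t/4}\ln n+\frac{4\ln4}{\gamma}\le\frac7\gamma .$$

We conclude with the identity $\|Q^t\|_{\rm HS}^2=\sum_i\mu_i\|P^tg_i\|_2^2$. ∎

#### 4.1.2. Proof of Lemma 2

Put $\gamma=\Lambda/\ln n$. If $\gamma>1$, then $\kappa\ge n$ and there is nothing to prove. Assume that $\gamma\le1$ and, for a contradiction, that $|E|>\kappa|V(E)|$.

**Step 1: an expanding subgraph.** Among the nonempty sets $U\subset V(E)$, choose one that maximizes the number of edges of $E$ within $U$ divided by $|U|^{1+\gamma}$. Let $v=|U|$, and let $\Delta v$ be the number of these edges. By maximality, this subgraph satisfies the assumption of Lemma 1, and

$$\Delta\ge\frac{|E|}{|V(E)|^{1+\gamma}}\ge\frac{\kappa e^{-\Lambda}}{2}. \tag{4.3}$$

Define $\pi$ and $Q$ from this subgraph. They remain fixed in what follows.

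**Step 2: deletion of outliers.** Put $\epsilon=1/(2n^2)$ and $K=30r\ln n$. For $i\in U$, let

$$\Sigma_i=\epsilon^2I+\sum_y\phi_{y,i}\phi_{y,i}^\top,$$

where the sum runs over the edges at $i$ that are currently present. As long as some edge $y$ has an endpoint $i$ with $\phi_{y,i}^\top\Sigma_i^{-1}\phi_{y,i}>K/\pi_i$, delete $y$, charge it to $i$, and update the matrices.

A deletion charged to $i$ multiplies $\det\Sigma_i$ by

$$1-\phi_{y,i}^\top\Sigma_i^{-1}\phi_{y,i}\le e^{-K/\pi_i},$$

and no deletion increases a determinant. By (4.1), the ratio of the initial to the final value of $\det\Sigma_i$ is at most $(1+4n^4)^r\le n^{5r}$. At most $\pi_i/6$ deletions are therefore charged to $i$.

Since $\sum_i\pi_i=3\Delta v$, the final edge set $E'$ satisfies $|E'|\ge\Delta v/2$. With the final matrices, set $W_{yi}=\|\Sigma_i^{-1/2}\phi_{y,i}\|_2$ if $i$ is an endpoint of $y\in E'$, and $W_{yi}=0$ otherwise. Then

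$$W_{yi}^2\le K/\pi_i,\qquad\sum_{y\in E'}W_{yi}^2\le r. \tag{4.4}$$

**Step 3: the entries of the ridge smoother.** Let $A$ be the matrix with rows $\phi_y$, $y\in E'$, restricted to the blocks in $U$. Define

$$\Pi=A(A^\top A+\epsilon^2I)^{-1}A^\top .$$

We claim that

$$\sum_{x,y\in E'}|\Pi_{xy}|\le e^{C\Lambda}|E'|, \tag{4.5}$$

where $C$ does not depend on $C_0$.

Let $\Sigma={\rm diag}(\Sigma_i)$ and $\tilde A=A\Sigma^{-1/2}$, and write

$$A^\top A+\epsilon^2I=\Sigma^{1/2}(I+B)\Sigma^{1/2}.$$

The diagonal blocks of $B$ vanish. By (4.4), the other blocks satisfy $\|B_{ij}\|_{\rm HS}\le\sum_yW_{yi}W_{yj}\le KQ_{ij}$. Multiplying blocks, we obtain

$$\|(B^k)_{ij}\|_{\rm HS}\le K^k(Q^k)_{ij},\qquad k\ge1. \tag{4.6}$$

Let $t=\lceil4\gamma^{-1}\ln\ln n\rceil$ and $G=\tilde A(I+B)^{-1/2}$. A finite geometric expansion gives

$$\Pi=\tilde A(I+B)^{-1}\tilde A^\top=\sum_{k=0}^{t-1}\tilde A(-B)^k\tilde A^\top+G(-B)^tG^\top . \tag{4.7}$$

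The absolute entries of the $k$-th term of the sum are bounded by the entries of $K^kWQ^kW^\top$. By $\|Q\|_{\rm op}\le1$, the Cauchy–Schwarz inequality and (4.4), their total is at most

$$K^k\sum_i\Big(\sum_yW_{yi}\Big)^2\le2rK^k|E'|.$$

For the last term of (4.7), note that $\tilde A^\top\tilde A\preceq I+B$. Hence $\|G\|_{\rm op}\le1$, however badly conditioned $I+B$ may be. By (4.6) and Lemma 1, this term has Hilbert–Schmidt norm at most $K^te^{7/\gamma}$. Its absolute entries thus sum to at most $K^te^{7/\gamma}|E'|$. Altogether,

$$\sum_{x,y}|\Pi_{xy}|\le(2rt+e^{7/\gamma})K^t|E'| .$$

Since $1/\gamma\le t\le t\ln(r\ln n)\le5\Lambda$, claim (4.5) follows. The same bound gives $r\le e^{5\Lambda}$.

**Step 4: conclusion.** The singular value decomposition of $A$ gives $\|(I-\Pi)A\|_{\rm op}\le\epsilon/2$ and ${\rm tr}\,\Pi\le rv$. For $x\in E'$, restrict $f^x$ to the blocks in $U$. By (4.2),

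$$1=(Af^x)(x)\le(\Pi Af^x)(x)+\frac14\le\Pi_{xx}+\frac1\kappa\sum_{y}|\Pi_{xy}|+\frac14 .$$

Averaging over $x\in E'$ and using (4.3) and (4.5), we get

$$\frac34\le\frac{2r}{\Delta}+\frac{e^{C\Lambda}}{\kappa}\le\frac{4e^{6\Lambda}+e^{C\Lambda}}{\kappa}.$$

This is false when $C_0$ is large enough. ∎

#### 4.1.3. Proof of Lemma 3

It suffices to show that, for the two fixed models, (2.2) has a solution at all but $\eta n/L^2$ points.

Say that a set $F\subset\mathcal X$ *determines* $x$ if some $u$ supported on $F$ satisfies

$$\|u\|_1\le\kappa,\qquad\Big\|\phi_x-\sum_yu(y)\phi_y\Big\|_2\le n^{-2}. \tag{4.8}$$

These conditions are convex in $u$, and they imply the first and third conditions of (2.2). If $F$ does not determine $x$, the separation theorem provides $f$ such that

$$1=\langle\phi_x,f\rangle>\kappa\max_{y\in F}|\langle\phi_y,f\rangle|+n^{-2}\|f\|_2,$$

with the maximum taken to be zero if $F$ is empty. By Lemma 2, every set $F$ therefore satisfies

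$$\#\{x\in F:\ F\setminus\{x\}\text{ does not determine }x\}\le\kappa|V(F)|. \tag{4.9}$$

For $k\in\{1,2,4,\dots\}$, let $\mathcal X_k$ be the set of points whose smaller cell has cardinality in $[k,2k)$. Let $D_k$ be the number of cells in $V$ of cardinality at least $k$. The cardinalities of all the cells sum to $2n$, so $\sum_kkD_k\le4n$. Put

$$\theta_k=\frac{8\kappa L^2}{\eta k}.$$

If $\theta_k>1$, then $u=\delta_x$ satisfies (2.2) for every $x\in\mathcal X_k$.

Otherwise, let $F$ contain each point of $\mathcal X_k$ independently with probability $\theta_k$. Let $\Omega_x$ be the event that $F\setminus\{x\}$ determines $x$. This event is independent of $\{x\in F\}$, so (4.9) gives

$$\theta_k\sum_{x\in\mathcal X_k}\mathbb P(\Omega_x^c)\le\kappa D_k .$$

At most $\eta kD_k/(4L^2)$ points of $\mathcal X_k$ thus have $\mathbb P(\Omega_x)<1/2$. Summing over $k$, we discard at most $\eta n/L^2$ points.

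At any other point $x$, choose on $\Omega_x$ a solution $u^F$ of (4.8) supported on $F\setminus\{x\}$, and set $u=\mathbb E[u^F\mid\Omega_x]$. Then $u$ satisfies (4.8). By the Cauchy–Schwarz inequality,

$$u(y)^2\le\mathbb P(y\in F\mid\Omega_x)\,\mathbb E[u^F(y)^2\mid\Omega_x]\le2\theta_k\,\mathbb E[u^F(y)^2\mid\Omega_x]. \tag{4.10}$$

Hence $\|u\|_2^2\le2\theta_k\kappa^2=b/(2k)$, which gives the second condition of (2.2).

For histograms, let $\ell=\lceil2\log_2(2n)\rceil+2$, and say instead that $F$ determines $x$ if it contains a path of length at most $\ell$ between the endpoints of $x$. Give the successive edges of this path the weights $+1,-1,\dots,+1$. The resulting vector $u^F$ reproduces $g(x)$ exactly for all $g$ in both models, and $\|u^F\|_1=\|u^F\|_2^2\le\ell$.

The edges counted in (4.9) now contain no cycle of length at most $\ell$. A multigraph on $v\le2n$ vertices with more than $2v$ edges has a subgraph of minimum degree at least three, in which breadth-first search finds such a cycle. Thus (4.9) holds with $2$ in place of $\kappa$. Taking $\theta_k=16L^2/(\eta k)$ in the preceding argument gives $a=\ell$ and $b=64\ell L^2/\eta$. ∎

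#### 4.1.4. End of the proof

Let $x$ be regular and fix $m$. A best uniform approximation $g\in S_m$ of $s$ satisfies $\|g\|_2\le2\sqrt n\|s\|_\infty$. By (2.2) and $n\ge36$, the bias of every $\hat T_{m,j}$ is at most

$$\beta_m=(1+a)\,d_\infty(s,S_m)+\frac{\|s\|_\infty}{3n}$$

in absolute value. Set

$$\zeta=\max_{i,j}\big(\sigma|\langle u_{i,j},\varepsilon\rangle|-z(\sigma_i\vee\sigma_j)\big)_+ .$$

Since $\max_j\sigma_j\le\sqrt n\,\sigma_m$ and $L\le n$, the Gaussian tail bound gives

$$\mathbb E\zeta^p\le C(p)L^2n^{p/2}\sigma_m^pe^{-z^2/2}\le C(p)\sigma_m^p .$$

The triangle inequality gives $\widehat{\rm Crit}(m)\le2\beta_m+2\zeta+3z\sigma_m$. Consequently,

$$\begin{aligned}|\hat T-s(x)|&\le|\hat T_{\hat m,\hat m}-\hat T_{\hat m,m}|+|\hat T_{\hat m,m}-s(x)|\\&\le\widehat{\rm Crit}(\hat m)-3z\sigma_{\hat m}+3z(\sigma_{\hat m}\vee\sigma_m)+\beta_m+\zeta\\&\le3\beta_m+6z\sigma_m+3\zeta .\end{aligned}$$

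Take $\mathbb L_p$ norms, insert the values of $a$ and $b$ from Lemma 3, and minimize over $m$. Since $\sqrt{\ln n}\le e^{\Lambda}$, both assertions of Theorem 1 follow. ∎

### 4.2. Proof of Corollary 1

For each $l$ and each $j\ge0$ with $2^{jd_l}\le n$, take the piecewise polynomials of degree at most $\lceil\bar\alpha\rceil-1$ on the dyadic cubes of side $2^{-j}$, composed with $\Phi_l$. Then $r\le C(d,\bar\alpha)$ and $L\le e^{\sqrt{\ln n}}(1+\log_2n)\le n$. Apply Theorem 1 with $\eta=e^{-\sqrt{\ln n}}$.

Model $(l,j)$ has at most $2^{jd_l}$ cells. After discarding at most $\eta n$ further points, we thus have $N_{(l,j)}(x)\ge\eta n2^{-jd_l}/L$ for all the models. By Taylor's formula,

$$\mathcal R(g\circ\Phi_l,x)\le C(d,\bar\alpha)R2^{-j\alpha}+\sigma\sqrt{\frac{L2^{jd_l}}{\eta n}} .$$

Choose the largest $j$ with $2^{j(2\alpha+d_l)}\le nR^2/\sigma^2$. The conditions on $R$ ensure that this model belongs to the collection, and the result follows. ∎

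### 4.3. Proof of Theorem 2

If $\|s-s'\|_2\le\sigma$, the two laws of $Y$ are at total variation distance at most $1/2$. Le Cam's two-point inequality then gives

$$\max\big(\mathbb E_s|\tilde T-s(x)|,\ \mathbb E_{s'}|\tilde T-s'(x)|\big)\ge\tfrac14|s(x)-s'(x)|. \tag{4.11}$$

We construct such pairs by propagating a discrepancy along a tree. A related construction of nearly null vectors of sparse matrices appears in [11].

**The design.** Erdős and Sachs [6] proved that, for all integers $\lambda,g\ge3$, there is a $\lambda$-regular graph of girth at least $g$ with at most $4\sum_{k=1}^{g-2}(\lambda-1)^k$ vertices. Its bipartite double cover is $\lambda$-regular, has girth at least $g$, and has at most $\lambda^{2g}$ edges. We take

$$h=\Big\lfloor\frac{\ln n}{4\ln\lambda}\Big\rfloor-2,\qquad g=2h+3,$$

so that there are at most $n$ edges. Our choices of $\lambda$ will satisfy $\ln n\ge14\ln\lambda$, which gives $h+1\ge\ln n/(10\ln\lambda)$.

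Distribute the points of $\mathcal X$ among the edges as evenly as possible, and identify each edge with its set of points. The cell of a vertex is the union of its edges. The two sides of the graph thus define two partitions.

Fix $x$. Let $e_0$ be its edge, let $i_0$ be the endpoint of $e_0$ on the first side, and put $\tau=\sigma/\sqrt{|e_0|}$. For $m=1,2$,

$$\sigma/\sqrt{N_m(x)}\le\tau\sqrt{2/\lambda}.$$

We shall find $g_1\in S_1$ and $g_2\in S_2$, bounded by one, such that

$$g_1-g_2=1\ \text{ on }e_0,\qquad|g_1-g_2|\le\omega\ \text{ elsewhere.} \tag{4.12}$$

Set $s=\tau g_2$ and $s'=s+\tau1_{e_0}$. Then $s\in S_2$, $d_\infty(s',S_1)\le\tau\omega$, $\|s-s'\|_2=\sigma$, and both signals are bounded by $2\tau$. By (4.11), the supremum in the theorem is at least

$$c\min(1/\omega,\sqrt\lambda). \tag{4.13}$$

To construct $g_1$ and $g_2$, remove $e_0$ and consider the vertices within distance $h$ of $i_0$. By the girth condition, they induce a tree rooted at $i_0$ that does not contain the other endpoint of $e_0$.

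**Case 1.** Let $S_1$ and $S_2$ be the two histogram models. Assign the value $1-k/(h+1)$ to the vertices of depth $k$, and zero to those outside the tree. This gives (4.12) with $\omega=1/(h+1)$. Taking $\lambda=\lceil(\ln n)^2\rceil$ in (4.13) proves the claim.

**The models in cases 2 and 3.** Suppose that unit vectors $\xi_1,\dots,\xi_\lambda\in\mathbb R^r$ satisfy

$$|\langle\xi_k,\xi_l\rangle|\le\rho\quad(k\ne l),\qquad\frac1\lambda\sum_k\xi_k\xi_k^\top\succeq\frac crI. \tag{4.14}$$

By König's edge-colouring theorem, we can label each edge $e$ by one of these vectors, denoted $\xi(e)$, so that every label appears once at each vertex. Let $S_m$ consist of the functions that are linear in the label on each cell of side $m$. Such a function equals $\langle f_i,\xi(e)\rangle$ on the edges $e$ at the vertex $i$, for some $f_i\in\mathbb R^r$.

Put $f_{i_0}=\xi(e_0)$, and put $f_i=0$ outside the tree. If $j$ is a child of $i$ through the edge $e$, put

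$$f_j=\langle f_i,\xi(e)\rangle\,\xi(e).$$

These coefficients define $g_1$ and $g_2$, which agree on all the edges of the tree. By induction, $\|f_i\|_2\le\rho^k$ at depth $k$. Apart from $e_0$, the two functions can differ only on edges leaving the tree at depth $h$. Hence (4.12) holds with $\omega=\rho^{h+1}$.

**Case 2.** Let $\rho=1-(\ln n)^{-2/3}$, and take a maximal family satisfying the first condition of (4.14). Comparing areas of spherical caps shows that $\lambda$ is of order $(\ln n)^{(r-1)/3}$. It also shows that every pair of opposite caps of angular radius $\pi/4$ contains a proportion at least $c(r)$ of the family, which gives the second condition. Finally,

$$\omega\le\exp\{-c(r)(\ln n)^{1/3}/\ln\ln n\}\le\lambda^{-1/2}$$

for large $n$, and (4.13) proves the claim.

**Case 3.** Let $\rho=r^{-1/5}$ and $\lambda=\lceil\exp\sqrt{\ln n\ln r}\,\rceil$. Draw the $\xi_k$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, the first condition of (4.14) fails with probability at most $\lambda^2\exp(-r^{3/5}/2)$. This tends to zero because $r\ge\ln n$. Moreover, since $\lambda\ge r^{14}$,

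$$\mathbb E\Big\|\frac r\lambda\sum_k\xi_k\xi_k^\top-I\Big\|_{\rm HS}^2\le\frac{r^2}{\lambda}\longrightarrow0 .$$

Thus (4.14) holds for some choice of the vectors. Now

$$\ln(1/\omega)\ge\frac{\ln r\,\ln n}{50\ln\lambda}\ge c\sqrt{\ln n\ln r},$$

and (4.13) proves the claim.

**A known model.** By (4.14), the Gram matrix of the labels on a cell of $N$ points is at least $(cN/r)I$. The weight vector $u$ of the projection estimator therefore satisfies $\|u\|_2^2\le Cr/N$ and $\|u\|_1\le\sqrt N\|u\|_2\le C\sqrt r$. The same bounds are immediate for histograms. This gives the last assertion of the theorem. ∎

### 4.4. Proof of Proposition 1

**Part 1.** Let $s'$ equal $\sigma$ on the column of $x$ and zero elsewhere. Then $s=s'-\sigma\delta_x$ vanishes on the row of $x$. Apply (4.11).

**Part 2.** Write $n=q^2$, and let $J$ be the $n\times q$ incidence matrix of a partition into $q$ cells of $q$ points. By Hoeffding's inequality, there are vectors $\xi_y\in\{\pm1\}^q$, $y\in\mathcal X$, with

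$$|\langle\xi_x,\xi_y\rangle|\le\sqrt{6q\ln n}\qquad(x\ne y).$$

Let $\Xi$ have rows $\xi_y/q$, and put $M=J+\Xi/4$. Let $S_1$ and $S_2$ be the ranges of $J$ and $M$.

For the $\ell_\infty$ operator norm, $J$ and $\Xi$ have norm $1$ and their transposes have norm $q$. Hence $q^{-1}M^\top M-I$ has norm at most $9/16$, and $(M^\top M)^{-1}$ has norm at most $16/(7q)$. The projection $M(M^\top M)^{-1}M^\top$ thus has norm at most $25/7$ and diagonal entries at most $25/(7q)$. The required bounds are clear for $S_1$.

Given $x$, take $s=4\sigma J\xi_x\in S_1$ and $s'=s+\sigma\delta_x$. Then

$$\|s'-4\sigma M\xi_x\|_\infty=\sigma\|\delta_x-\Xi\xi_x\|_\infty\le\sigma\sqrt{6\ln n/q},$$

and (4.11) applies.

**Part 3.** Choose disjoint sets $A_0,A_1,\dots,A_{L-1}$ with $|A_0|=\lfloor n/2\rfloor$ and $|A_j|=k:=\lfloor\eta n/(L-1)\rfloor+1$ for $j\ge1$. Take the $L$ two-cell histograms generated by $A_0$ and by the sets $A_0\cup A_j$. The sets $A_j$, $j\ge1$, cover more than $\eta n$ points.

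For $x\in A_j$, let $s=\sigma k^{-1/2}1_{A_0}$ and $s'=\sigma k^{-1/2}1_{A_0\cup A_j}$. Both signals have benchmark at most $\sigma\sqrt{2/n}$. By (4.11), the supremum is at least $c\sqrt{n/k}\ge c\sqrt{L/\eta}$. ∎

## References

[1] Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* **9**.

[2] Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* **62**.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**.

[4] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**.

[5] Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* **68**.

[6] Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12**.

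[7] Gaïffas, S. (2007). On pointwise adaptive curve estimation based on inhomogeneous data. *ESAIM Probab. Stat.* **11**.

[8] Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25**.

[9] Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**.

[10] Goldenshluger, A. and Lepski, O. (2013). General selection rule from a family of linear estimators. *Theory Probab. Appl.* **57**.

[11] Guruswami, V., Manohar, P. and Mosheiff, J. (2022). $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *Computational Complexity Conference*.

[12] Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* **9**.

[13] Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*.

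[14] Laurent, B., Ludeña, C. and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Stat.* **2**. arXiv:0710.1688.

[15] Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

[16] Schild, A., Rao, S. and Srivastava, N. (2018). Localization of electrical flows. *ACM–SIAM Symposium on Discrete Algorithms*.

[17] Tomon, I. (2024). Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*.

[18] Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.
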